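# A Universally Optimal Test for Validating Observational Studies with Experimental Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomised trial can expose bias in an observational estimate of a treatment effect. Fawkes et al. (2025) showed that, without assumptions, it cannot certify that the bias is small. We determine what a trial can certify under an *arbitrary* assumption. To every hypothesis about a bounded regression function we attach a set of distributions, its *mimics*, defined through a noise-free interpolation property. At a mimic, no test has power above its level. At every other distribution, the hypothesis can be rejected with exponentially small error. As the level $\alpha$ tends to zero, the least expected trial size is $(1+o(1))\log(1/\alpha)/K$, where $K$ is the Kullback–Leibler divergence to the set of mimics. A single confidence sequence attains this size, and the optimal error exponents, for all hypotheses and all distributions. No smoothness, convexity or entropy condition is needed. We deduce the best attainable upper bound on any sensitivity parameter, and show that spikes are the only obstruction to confidence bands that shrink on the trial population.

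## 1 INTRODUCTION

Large observational datasets give precise estimates of heterogeneous treatment effects, but hidden confounding can make them wrong. A common safeguard is to compare them with a randomised trial. Fawkes et al. (2025) proved that this comparison is one-sided. The trial can falsify the estimate, but it cannot validate it, because the bias may have a narrow spike that no participant hits. For the same reason, it gives no upper bound on a sensitivity parameter. They restore validation by assuming that the bias is drawn from a Gaussian process with a given kernel.

That leaves the general question open. An analyst may believe that the bias is smooth, or monotone, or sparse, or of known sign. Which beliefs permit validation? What can then be validated, by which procedure, and with how many participants?

We answer these questions for every assumption at once. Our main result concerns any hypothesis about a bounded regression function, tested without knowledge of the covariate distribution. Our contributions are:

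- A necessary and sufficient condition for such a hypothesis to be testable at a given distribution. Either all tests are trivial there, or the probability of failing to reject can be made exponentially small.
- Exact formulas for the optimal trial size and error exponents, and one procedure that attains all of them.
- The smallest attainable upper confidence bound for any sensitivity parameter, and for averaged measures of bias.
- Finite combinatorial obstructions to validation, which show that smoothness is not necessary.

## 2 BACKGROUND AND NOTATION

### 2.1 Notation

A trial participant has covariates $X$ in a Borel set $\mathcal X\subset[0,1]^d$, a treatment $T\in\{0,1\}$ and an outcome $Y\in[0,1]$. Participants are i.i.d., and the propensity $\pi(x)\in[\delta,1-\delta]$ is known. We write $\tau$ for the conditional average treatment effect (CATE).

An independent observational study supplies an estimate $\hat\omega:\mathcal X\to[-1,1]$, which we hold fixed. The *correction* is $\Delta=\tau-\hat\omega$.

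Put $Z=(T,\,TY,\,(1-T)Y)$ and $f(x)=\mathbb E[Z\mid X=x]$. Then $\Delta(x)=D(x,f(x))$, where
$$D(x,w)=\frac{w_2}{\pi(x)}-\frac{w_3}{1-\pi(x)}-\hat\omega(x).$$
Statements about the correction are therefore statements about the regression function $f$.

In Section 3, $Z$ may be any random vector in a compact set $\mathcal Z\subset\mathbb R^p$ whose convex hull $\mathcal W$ is a polytope. This also covers categorical responses, several outcomes and pooled studies.

### 2.2 Objectives and Assumptions

A *hypothesis* is a nonempty set $N$ of Borel maps $\mathcal X\to\mathcal W$. Its null laws are
$$\mathcal H(N)=\{\text{laws of }(X,Z):\ \mathbb E[Z\mid X]=f(X)\text{ a.s. for some }f\in N\}.$$
The covariate law is unrestricted. Proposition 3.5 treats the model in which it must have a density.

A class $G$ of corrections is a set of Borel functions $g$ with $|\hat\omega+g|\le1$. We identify it with the hypothesis $\{f:f_1=\pi,\ D(\cdot,f(\cdot))\in G\}$. Given an assumption $\Delta\in F$ and a tolerance band $[l,u]$, to *validate* the estimate is to reject
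$$\{g\in F:\ g\text{ leaves the band }[l,u]\}.$$
The band may extend outside the support of the trial. To *falsify* the estimate is to reject the rest of $F$.

For $\mathbf x=(x_1,\dots,x_k)$, the *trace* $N|_{\mathbf x}$ is the closure of $\{(f(x_1),\dots,f(x_k)):f\in N\}$. Traces of classes of corrections are defined in the same way.

Our only standing assumption is that $\mathbf x\mapsto\operatorname{dist}(\mathbf w,N|_{\mathbf x})$ is universally measurable, for each $\mathbf w$ and each class that appears. This holds for countable classes, classes of continuous functions, and classes with a jointly Borel parametrisation by a Polish space.

### 2.3 Related Work

Kallus et al. (2018) learn a linear correction from a trial. Hussain et al. (2023) and Cui and Yang (2026) test observational estimates against one, and De Bartolomeis et al. (2024) bound confounding from below.

The impossibility theorem of Fawkes et al. uses the criterion of Romano (2004): a total variation limit of null laws is untestable. This criterion is sufficient but not necessary. The hardness results of Robins and Ritov (1997), Shah and Peters (2020) and Barber (2020) use mixtures instead. Kraft (1955) and Larsson, Ruf and Ramdas (2026) characterise testability through closed convex hulls, which here are hulls of $n$-fold product measures, one for each $n$. Ram and Ramdas (2026) express the optimal growth rate of evidence as a limit of divergences to such hulls, and reduce it to a one-observation formula under a semicontinuity condition. We obtain a one-observation formula for every regression hypothesis.

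Tests with universally optimal exponents go back to Hoeffding (1965) for finite alphabets. They were extended by Zeitouni and Gutman (1991), and by Kitamura (2001) to finitely many moment restrictions with a finite-dimensional parameter. Our class $N$ can be large enough to fit pure noise.

We borrow four ingredients:

- The resampling argument in Lemma A.1 follows Barber (2020).
- Our bets are calibration bets (Vovk et al., 2005), inverted as in Waudby-Smith and Ramdas (2024).
- Lemma A.2 is a duality of the kind in Honda and Takemura (2010) and Larsson, Ramdas and Ruf (2025).
- The entropy bound in Lemma A.3 follows Csiszár (1984).

The new step links them: whenever functions in $N$ survive the bets, their limit yields a resampling lower bound against every test.

## 3 THE LIMITS OF VALIDATION UNDER ANY ASSUMPTION

### 3.1 Testing Notation

A test is a $[0,1]$-valued function $\psi$ of $n$ observations. It has *level* $\alpha$ if $P^n\psi\le\alpha$ for all $P\in\mathcal H(N)$, where $P^n\psi$ denotes expectation. An *e-variable* is a nonnegative statistic with expectation at most one under every null law.

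A *sequential test* of level $\alpha$ is a possibly randomised stopping time that is finite with probability at most $\alpha$ under every null law. Stopping means rejecting.

### 3.2 Mimics

**Definition 3.1.** A law $\nu$ on $\mathcal X\times\mathcal W$ is *realisable* in $N$ if, for every $k$, independent draws $(X_i,W_i)\sim\nu$ satisfy
$$(W_1,\dots,W_k)\in N|_{(X_1,\dots,X_k)}\quad\text{almost surely.}$$

**Definition 3.2.** A law $Q$ of $(X,Z)$ is a *mimic* of $N$ if it extends to a law of $(X,W,Z)$ such that $(X,W)$ is realisable in $N$ and
$$\mathbb E[Z\mid X,W]=W.$$
We call the extension a *witness*, and write $\mathcal M(N)$ for the set of mimics.

Thus $W$ is a hidden conditional mean, which need not be a function of $X$. On any finite sample it can nevertheless be passed off as a member of $N$.

Every null law is a mimic, with $W=f(X)$. The same choice explains the theorem of Fawkes et al. With no assumption, a function can agree with the truth near finitely many points and leave the band elsewhere. Section 5.2 gives a case where $W$ must be random.

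Define
$$K(P)=\inf_{Q\in\mathcal M(N)}\mathrm{KL}(P\|Q),\qquad J(P)=\inf_{Q\in\mathcal M(N)}\mathrm{KL}(Q\|P).$$

### 3.3 A Universally Optimal Test

Let $\Omega=[0,1]^d\times\mathcal W\times\mathcal Z$. Enumerate as $h_1=0,h_2,\dots$ the $\mathbb R^p$-valued polynomials in $(x,w)$ with rational coefficients for which
$$b_j(x,w,z)=1+h_j(x,w)\cdot(z-w)$$
is strictly positive on $\Omega$. For $\mathbf w\in\mathcal W^n$, put
$$S_n(\mathbf w)=\sum_{j\ge1}2^{-j}\prod_{i=j+1}^{n}b_j(X_i,w_i,Z_i),$$
where empty products equal one. This is continuous in $\mathbf w$ and at least $1/2$. Let $S_n(f)$ be its value at $w_i=f(X_i)$, and let
$$S_n(N)=\inf_{f\in N}S_n(f).$$

If $f$ is the true regression function, $S_n(f)$ is a nonnegative martingale with mean one. By Ville's inequality, the sets
$$C_n=\{f:S_n(f)<1/\alpha\}$$
contain the truth for all $n$ with probability at least $1-\alpha$. These sets do not depend on $N$. We reject $N$ when it misses $C_n$. The first time this happens,
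$$\sigma_\alpha=\inf\{n:S_n(N)\ge1/\alpha\},$$
is a sequential test of level $\alpha$.

**Theorem 3.3.** *Let $N$ be any hypothesis, and let the data be i.i.d. from any law $P$.*

**(a) Dichotomy.** *If $P\in\mathcal M(N)$, every level-$\alpha$ test, at every sample size, has power at most $\alpha$ against $P$. Otherwise $K(P)>0$ and $J(P)>0$.*

**(b) Evidence.** *Almost surely $n^{-1}\log S_n(N)\to K(P)$. Every sequence of e-variables $S'_n$ has $\limsup n^{-1}\log S'_n\le K(P)$ almost surely.*

**(c) Trial size.** *If $P\notin\mathcal M(N)$, then for all sequential tests $\sigma'_\alpha$ of level $\alpha$,*
$$\lim_{\alpha\to0}\frac{\mathbb E_P\,\sigma_\alpha}{\log(1/\alpha)}=\frac1{K(P)}\le\liminf_{\alpha\to0}\frac{\mathbb E_P\,\sigma'_\alpha}{\log(1/\alpha)}.$$

**(d) Power.** *For fixed $\alpha\in(0,1)$ and all level-$\alpha$ tests $\psi_n$,*
$$\lim_n-\tfrac1n\log P^n\{S_n(N)<1/\alpha\}=J(P)\ge\limsup_n-\tfrac1n\log P^n(1-\psi_n).$$

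**(e) Trade-off.** *Let $r>0$ and $H_r=\inf\{\mathrm{KL}(R\|P):K(R)\le r\}$. Rejecting when $S_n(N)\ge e^{nr}$ has level $e^{-nr}$. For all tests $\psi_n$ of level $e^{-nr'}$ with $r'>r$,*
$$\liminf_n-\tfrac1n\log P^n\{S_n(N)<e^{nr}\}\ge H_r\ge\limsup_n-\tfrac1n\log P^n(1-\psi_n).$$

One might expect the infimum over $N$ to lose power, since a rich class contains functions that fit the noise. The theorem says that, at the exponential scale, every valid test suffers the same loss.

The proof is in Appendix A. We pick a surviving function for each sample and pass to a limit of the empirical laws of $(X_i,f(X_i),Z_i)$. The functions themselves need not converge, and their oscillation becomes the hidden variable $W$.

### 3.4 Implications for Sensitivity Models

Fix an assumption $f\in F$. An upper confidence bound is *valid* if it has coverage $1-\alpha$ for every $f\in F$ and every law with regression function $f$. We consider two kinds of target.

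The first is any functional $\Gamma:F\to\mathbb R$, such as a sensitivity parameter or the correction at one point. Put
$$\Gamma^\sharp(P)=\sup\big\{\gamma:P\in\mathcal M(\{f\in F:\Gamma(f)>\gamma\})\big\},\qquad U_n=\sup_{f\in F\cap C_n}\Gamma(f),$$
with $\mathcal M(\emptyset)=\emptyset$.

The second is an average $\mathbb E\,\ell(X,f(X))$ over the trial population, for a continuous $\ell:[0,1]^d\times\mathcal W\to[0,B]$. Here $\Gamma^\sharp(P)$ is the supremum of $\mathbb E\,\ell(X,W)$ over all witnesses of $P\in\mathcal M(F)$, and
$$U_n=\sup\Big\{\frac1n\sum_{i}\ell(X_i,w_i):\mathbf w\in F|_{(X_1,\dots,X_n)},\ S_n(\mathbf w)\le\frac2\alpha\Big\}+B\sqrt{\frac{\log(4n^2/\alpha)}{2n}}.$$

**Theorem 3.4.** *For either target, $U_n$ is valid simultaneously over $n$. For every $P\in\mathcal H(F)$, almost surely $\limsup_nU_n\le\Gamma^\sharp(P)$. Every valid bound $U'$, at every sample size, satisfies*
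$$P^n\{U'\ge\Gamma^\sharp(P)\}\ge1-\alpha.$$

So $\Gamma^\sharp(P)$ is exactly the amount of bias that a trial cannot rule out. The sensitivity theorem of Fawkes et al. corresponds to the case where it equals the largest possible value of $\Gamma$.

Their model requires covariates to have a density. The main theorem holds there too.

**Proposition 3.5.** *Let $\mathcal X=[0,1]^d$, and allow only covariate laws with a Lebesgue density. In the definitions of $N|_{\mathbf x}$ and $S_n(N)$, keep only those $f$ for which every $x_i$ is a Lebesgue point. Then Theorem 3.3 holds unchanged.*

## 4 WHICH ASSUMPTIONS PERMIT VALIDATION

We return to classes of corrections. Two finite patterns govern their mimics.

**Definition 4.1.** Let $\mathbf x=(x_1,\dots,x_s)$.

- It is an *$\varepsilon$-spike set* of $F$ if $F|_{\mathbf x}$ contains vectors $v^0,\dots,v^s$ such that each $v^i$ with $i\ge1$ differs from $v^0$ only in coordinate $i$, and there by at least $\varepsilon$.
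- It carries a *cube* if $\prod_i\{u_i,v_i\}\subset F|_{\mathbf x}$ for some $u_i<v_i$. This is an *$\varepsilon$-cube* if all $v_i-u_i\ge\varepsilon$. It is *$r$-straddling* if all $u_iv_i\le-r^2$.

Spike sets are a real-valued form of the star sets of active learning (Hanneke and Yang, 2015; Foster et al., 2021), which are known to control regions of disagreement. Cubes are a form of shattering. Compare Talagrand (1987) and, for straddling, the partial concepts of Alon et al. (2021).

Call a function $g$ *interpolable* by $G$ under $P$ if the law of $(X,g(X))$ is realisable in $G$. This means that even exact values of $g$ at the trial covariates would never separate it from $G$.

**Proposition 4.2.** *Suppose that $G$ is convex, or that for each $\varepsilon>0$ its $\varepsilon$-cubes have bounded size. Then a trial law is a mimic of $G$ if and only if its correction is interpolable by $G$.*

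For such hypotheses, outcome noise changes the cost of validation but not its possibility.

### 4.1 Uniform Error Bounds

The corrections in $F\cap C_n$ sweep out a band. With probability at least $1-\alpha$, it contains $\Delta(x)$ for all $x$ and all $n$.

**Theorem 4.3.**

*(a) Suppose that for each $\varepsilon>0$ the $\varepsilon$-spike sets of $F$ have bounded size. Then for every trial law $P$ with $\Delta\in F$, and for $P_X$-almost every $x$, the width of this band at $x$ tends to zero almost surely.*

*(b) Suppose that $F$ has $\varepsilon$-spike sets of every size. Then for every $n$ and every band with coverage $1-\alpha$ over $F$,*
$$\sup_{P\in\mathcal H(F)}\mathbb E_P\int\operatorname{width}(x)\,P_X(dx)\ge(1-2\alpha)\varepsilon.$$

Part (a) is a converse to the spike construction of Fawkes et al. Equicontinuity excludes large spike sets, but so do assumptions that involve no continuity:

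- The span of $q$ arbitrary functions has spike sets of size at most $q$, since the vectors $v^i-v^0$ are linearly independent.
- Nondecreasing functions of a fixed score have $\varepsilon$-spike sets of size at most $2+8/\varepsilon$. Indeed, $v^0$ must rise by $\varepsilon$ between the two neighbours of each interior point, and corrections lie in $[-2,2]$.

### 4.2 Mean-Square Bias

Much less is needed to certify that $\mathbb E\Delta(X)^2$ is small. Theorem 3.4 applies with $\ell=D^2$, which is continuous once $\pi(x)$ and a rescaled $\hat\omega(x)$ are appended to the covariates.

Let $r^*(F)$ be the supremum of those $r>0$ for which $F$ has $r$-straddling cubes of every size, or zero if there are none.

**Theorem 4.4.** *Let $0\in F$.*

*(a) At every trial law with $\Delta=0$, almost surely $\limsup_nU_n\le r^*(F)^2$.*

*(b) If $0<\varepsilon<r^*(F)$, then for every $n$ and every valid bound $U'$, the infimum of $P^n\{U'\le\varepsilon^2\}$ over such laws is at most $\alpha$.*

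For example, $r^*(F)=0$ whenever the sets $\{g>0\}$, $g\in F$, form a VC class. An assumption on the direction of the bias is therefore enough, however irregular its magnitude.

## 5 EXAMPLES

### 5.1 An Exact Trial Size Without Smoothness

Let $X$ be uniform on $[0,1]$, let $T$ and $Y$ be independent fair coins independent of $X$, and let $\hat\omega=0$. Assume only that $\Delta$ is nondecreasing. We wish to validate $|\Delta|\le\varepsilon$ on $[a,1-a]$, where $0<a\le1/2$ and $0<\varepsilon<1$.

The null is the union of $\{g(1-a)>\varepsilon\}$ and $\{g(a)<-\varepsilon\}$. A mimic of the first has correction at least $\varepsilon$ on $[1-a,1]$. At a point where the correction equals $g$, the least conditional divergence from $P$ is $-\frac12\log(1-g^2)$. To see this, round $Y$ to a Bernoulli variable and use convexity in the two arm means.

Step functions approach the resulting lower bound, and the second null is symmetric. Since $S_n$ of a union is the minimum over its parts, Theorem 3.3(b) gives $K(P)=-\frac a2\log(1-\varepsilon^2)$. The optimal expected trial size is
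$$(1+o(1))\,\frac{2\log(1/\alpha)}{-a\log(1-\varepsilon^2)}.$$

### 5.2 Untestability Without Spikes

Now pool both studies, and consider the true confounding bias $\tau-\omega$, where $\omega$ is the population contrast in the observational study. Let $Z$ list the four study-by-treatment indicators and their products with $Y$.

Let $N$ state that study membership and trial assignment are fair coins, that the observational propensity lies in $[\frac38,\frac58]$, and that $\tau-\omega\equiv\frac1{16}$. Under $P$, let $X$ have a density, and let study, treatment and outcome be independent fair coins independent of $X$. Then $P$ has no confounding, and it lies at positive total variation distance from $\mathcal H(N)$.

Nevertheless $P$ is a mimic. Draw a fair sign $s$ independently of $X$. Given $s$, keep the trial outcomes fair. In the observational study, set
$$\text{propensity}=\tfrac12+\tfrac s8,\qquad\text{treated mean}=\tfrac{15}{32}+\tfrac s8,\qquad\text{control mean}=\tfrac{17}{32}+\tfrac s8.$$
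Both states have bias $\frac1{16}$, every pattern of states at distinct points occurs in $N$, and averaging over $s$ gives $P$.

This is the mechanism of Robins and Ritov (1997). It shows that even a *constant* bias may be impossible to rule out when the target is the observational estimand and not a fixed estimate. It also shows that $\mathcal M(N)$ cannot be replaced by the total variation closure of $\mathcal H(N)$ in Theorem 3.3.

## 6 CONCLUSION

Under any assumption, a trial can validate an observational estimate exactly when the trial distribution is not a mimic of the unacceptable corrections. The divergence to the mimics gives the cost, and one confidence sequence attains it.

The optimality is asymptotic at each fixed distribution. We make no claim about uniform finite-sample power, or about the cost of computing the infimum over $N$. Knowing the covariate law can also make more hypotheses testable.

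## A Proof of the Main Theorem

### A.1 Standard Facts

Laws on a compact metric space carry the weak topology, which is compact and metrisable. We use the following results.

**Entropy** (Dembo and Zeitouni, 1998, §6.2). We have
$$\mathrm{KL}(\mu\|Q)=\sup_{\varphi\text{ continuous}}\{\mu\varphi-Qe^\varphi+1\}.$$
In particular, KL is lower semicontinuous. Sanov's theorem states that the empirical law $P_n$ satisfies $\limsup n^{-1}\log P^n\{P_n\in A\}\le-\inf_A\mathrm{KL}(\cdot\|P)$ for closed $A$.

**Minimax** (Sion, 1958). For a separately continuous convex–concave function on two convex sets, one of them compact, the infimum and supremum commute.

**Measurable maxima** (Aliprantis and Border, 2006, Theorem 18.19). Take a function that is measurable in the data and continuous in $\mathbf w$. Over a measurable family of nonempty compact sets, it has a measurable maximum and a measurable maximiser. This supplies all selections from traces below.

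**Change of measure.** If $\mathrm{KL}(R\|R')<k$, then uniformly over tests $\psi$,
$$R^n\psi\le e^{nk}R'^n\psi+o(1).\tag{1}$$
This follows by splitting on whether the likelihood ratio exceeds $e^{nk}$ and using the law of large numbers.

We also need an elementary property of polytopes.

**(P)** *For $w_0\in\mathcal W$ and $t\in(0,1)$ there is $\rho>0$ with the following property. Let $w$ lie in the smallest face containing $w_0$, let $w'\in\mathcal W$, and let both be within $\rho$ of $w_0$. Then every law on $\mathcal Z$ with mean $w$ is within total variation $t$ of a law with mean $w'$.*

To prove it, put $u=w+(w'-w)/t$. Inequalities defining $\mathcal W$ that are tight at $w_0$ are tight at $w$, so they hold at $u$. The others hold at $u$ if $\rho$ is small. Hence $u\in\mathcal W$. The vertices of $\mathcal W$ lie in $\mathcal Z$, so a fixed triangulation on these vertices gives a law with mean $u$ that depends measurably on $u$. Mix it in with weight $t$.

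### A.2 Mimics Cannot Be Rejected

**Lemma A.1.** *If $Q\in\mathcal M(N)$, then $Q^n\psi\le\sup_{R\in\mathcal H(N)}R^n\psi$ for every statistic $\psi\ge0$.*

*Proof.* By truncation and scaling, assume $\psi\le1$. Call the supremum $c$. Write a witness as $\nu(dx,dw)\,\kappa(dz\mid x,w)$. Draw $(X_i,W_i)_{i\le m}$ independently from $\nu$, and form the random law
$$Q_m=\frac1m\sum_{i=1}^m\delta_{X_i}\otimes\kappa(\cdot\mid X_i,W_i).$$

Almost surely, each $\kappa(\cdot\mid X_i,W_i)$ has mean $W_i$, and there are $f_l\in N$ with $f_l(X_i)\to W_i$ for all $i\le m$. By (P), we can move these means to $f_l(X_i)$ at a total variation cost that tends to zero. So $Q_m$ is a total variation limit of null laws, and $Q_m^n\psi\le c$.

The $m$ summands are independent random laws with mean $Q$. A sample of size $n$ from $Q_m$ uses distinct summands except with probability at most $n^2/m$. Therefore
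$$|\mathbb E\,Q_m^n\psi-Q^n\psi|\le n^2/m.\tag{2}$$
Let $m\to\infty$. ∎

### A.3 The Value of the Bets

Let $\mathcal C$ be the set of laws on $\Omega$ with $\mathbb E[Z\mid X,W]=W$. Equivalently, they integrate $h(x,w)\cdot(z-w)$ to zero for all continuous $h$. This set is nonempty, convex and compact.

**Lemma A.2.** *Let $\mu$ be a law on $\Omega$ with $\mu\log b_j\le r<\infty$ for all $j$. Then some $\tilde Q\in\mathcal C$ has the same $(X,W)$-marginal as $\mu$ and satisfies $\mathrm{KL}(\mu\|\tilde Q)\le r$.*

*Proof.* For continuous $\varphi$, let $c_\varphi=\max_{Q\in\mathcal C}Qe^\varphi$. By the minimax theorem,
$$c_\varphi=\sup_{Q\text{ on }\Omega}\ \inf_h\ Q\big[e^\varphi-h\cdot(z-w)\big]=\inf_h\ \max_\Omega\big[e^\varphi-h\cdot(z-w)\big].$$
So for each $\eta>0$ there is a continuous $h$ with
$$1+h\cdot(z-w)\ge\frac{e^\varphi}{c_\varphi+\eta}>0\quad\text{on }\Omega.$$
Approximate $h$ uniformly by rational polynomials, and let $\eta\to0$. This gives $\mu\varphi-\log c_\varphi\le r$.

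By the minimax theorem again, and since $\log c\le c-1$,
$$\min_{Q\in\mathcal C}\mathrm{KL}(\mu\|Q)=\sup_\varphi\{\mu\varphi-c_\varphi+1\}\le r.$$
Let $Q$ attain the minimum. Then $\mu_{XW}\ll Q_{XW}$, so the law $\tilde Q=\mu_{XW}(dx,dw)\,Q(dz\mid x,w)$ belongs to $\mathcal C$. The chain rule gives $\mathrm{KL}(\mu\|\tilde Q)\le\mathrm{KL}(\mu\|Q)$. ∎

### A.4 Surviving Functions Produce a Realisable Law

**Lemma A.3.** *Let $c_n$ be constants with $n^{-1}\log c_n\to r\in[0,\infty)$. Let $A_n$ be events with*
$$I=\liminf_n-\tfrac1n\log P^n(A_n)<\infty.$$
*On $A_n$, let $\mathbf w\in N|_{(X_1,\dots,X_n)}$ be chosen measurably with $S_n(\mathbf w)\le c_n$. Suppose that the empirical law $\mu_n$ of $(X_i,w_i,Z_i)_{i\le n}$ always lies in a fixed closed set $\mathcal A$. Then some $\mu\in\mathcal A$ satisfies:*

1. *$\mu\log b_j\le r$ for all $j$;*
2. *$\mathrm{KL}(\mu_{XZ}\|P)\le I$;*
3. *$\mu_{XW}$ is realisable in $N$.*

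*Proof.* Pass to a subsequence attaining the liminf, and condition on $A_n$. Along a further subsequence, $\mu_n$ converges in distribution to a random law $\mu\in\mathcal A$. We show that each property holds almost surely.

*Property 1.* Keeping only the $j$th term of $S_n$ gives
$$\mu_n\log b_j\le\frac{\log c_n+j\log2+j\|\log b_j\|_\infty}{n}.$$
The right side tends to $r$, and $\log b_j$ is continuous.

*Property 2.* Let $B_\eta$ be the set of laws at Prokhorov distance at least $\eta$ from the closed set $\{R:\mathrm{KL}(R\|P)\le I\}$. It is compact, so $\inf_{B_\eta}\mathrm{KL}(\cdot\|P)>I$. By Sanov's theorem,
$$P^n\{P_n\in B_\eta\}/P^n(A_n)\to0.$$
Hence $\mu_{XZ}$ is almost surely within $\eta$ of that closed set. Let $\eta\to0$.

*Property 3.* Fix $k$, and let $\mathcal T=\{(\mathbf x,\mathbf w):\mathbf x\in\mathcal X^k,\ \mathbf w\in N|_{\mathbf x}\}$. Let $\lambda_n$ be the law, given $A_n$, of $k$ pairs $(X_i,w_i)$ chosen at random without replacement. A subvector of a point in a trace lies in the corresponding trace, so $\lambda_n(\mathcal T)=1$.

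Sampling with replacement changes $\lambda_n$ by at most $k^2/n$ in total variation. Therefore $\lambda_n$ converges weakly to $\lambda=\mathbb E[\mu_{XW}^{k}]$.

The set $\mathcal T$ need not be closed, so weak convergence is not enough. We also need to control the covariate marginal $\xi_n$ of $\lambda_n$.

Given $A_n$, the sample has divergence $-\log P^n(A_n)$ from $P^n$. Permuting it at random and discarding the $Z_i$ cannot increase this divergence. Divergence from a product measure is at least the sum of the divergences of disjoint blocks. Using $\lfloor n/k\rfloor$ blocks of length $k$, we obtain for large $n$
$$\mathrm{KL}(\xi_n\|P_X^k)\le\frac{-\log P^n(A_n)}{\lfloor n/k\rfloor}\le kI+1.$$
By data processing, every set of $P_X^k$-measure at most $\eta<1$ has $\xi_n$-measure at most $(kI+2)/\log(1/\eta)$.

The map $\mathbf x\mapsto\min\{1,\operatorname{dist}(\cdot,N|_{\mathbf x})\}$ is measurable into the separable space $C(\mathcal W^k)$. By Lusin's theorem, its restriction to some compact $L\subset\mathcal X^k$ with $P_X^k(L)\ge1-\eta$ is continuous. The set $\mathcal T_L=\mathcal T\cap(L\times\mathcal W^k)$ is then closed, so
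$$\lambda(\mathcal T)\ge\lambda(\mathcal T_L)\ge\limsup_n\lambda_n(\mathcal T_L)\ge1-\frac{kI+2}{\log(1/\eta)}.$$
Letting $\eta\to0$ shows that $\mu_{XW}^k(\mathcal T)=1$ almost surely. This holds for every $k$. ∎

Apply Lemma A.3 with $A_n=\{S_n(N)\le c_n\}$, a minimising $\mathbf w$, and $\mathcal A$ the set of all laws. Then apply Lemma A.2. The resulting $\tilde Q$ is a witness, and discarding $W$ cannot increase divergence. With $R=\mu_{XZ}$ and $Q=\tilde Q_{XZ}$, we obtain the following.

**Corollary A.4.** *Suppose that $n^{-1}\log c_n\to r\in[0,\infty)$ and $I=\liminf-n^{-1}\log P^n\{S_n(N)\le c_n\}<\infty$. Then there are a law $R$ and a mimic $Q$ with*
$$\mathrm{KL}(R\|P)\le I,\qquad\mathrm{KL}(R\|Q)\le r.$$

### A.5 Proof of Theorem 3.3

**(a)** The first claim is Lemma A.1. Let $P\notin\mathcal M(N)$, and apply Corollary A.4 with $c_n=1/\alpha$, so that $r=0$. If $I=0$, then $P=R=Q$, a contradiction. So our test has power tending to one at $P$.

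If $K(P)$ or $J(P)$ were zero, Pinsker's inequality would make $P$ a total variation limit of mimics. The power would then be at most $\alpha$ for every $n$. Hence both are positive.

**(b)** Let $0<r<K(P)$ and $c_n=e^{nr}$. If $I=0$, Corollary A.4 gives $R=P$ and $K(P)\le r$, a contradiction. So $I>0$, and
$$\sum_nP^n\{S_n(N)\le e^{nr}\}<\infty.\tag{3}$$
The Borel–Cantelli lemma gives $\liminf n^{-1}\log S_n(N)\ge K(P)$. When $K(P)=0$, this follows from $S_n\ge1/2$.

Conversely, take a mimic $Q$ with $\mathrm{KL}(P\|Q)<\infty$, and let $L_n=dP^n/dQ^n$. By Lemma A.1,
$$P^n[S'_n/L_n]\le Q^nS'_n\le1.$$
So almost surely $S'_n\le n^2L_n$ for all large $n$. Also $n^{-1}\log L_n\to\mathrm{KL}(P\|Q)$. Take a sequence of mimics approaching $K(P)$. The resulting bound applies in particular to the e-variables $S_n(N)$.

**(c)** Let $0<r<K(P)$. If $nr\ge\log(1/\alpha)$ and $\sigma_\alpha>n$, then $S_n(N)\le e^{nr}$. By (3),
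$$\mathbb E_P\sigma_\alpha\le\log(1/\alpha)/r+O(1).$$

For the lower bound, take a mimic $Q$, a number $k>\mathrm{KL}(P\|Q)$ and $\eta\in(0,1)$. Put $n=\lfloor(1-\eta)\log(1/\alpha)/k\rfloor$. By Lemma A.1 and (1),
$$P\{\sigma'_\alpha\le n\}\le\alpha^\eta+o(1)\to0.$$
So the liminf is at least $(1-\eta)/k$. Let $\eta\to0$, and let $r$ and $k$ tend to $K(P)$.

**(d)** Corollary A.4 with $r=0$ gives $R=Q$, so the liminf of our exponent is at least $J(P)$. Conversely, take a mimic $Q$ and $k>\mathrm{KL}(Q\|P)$. By Lemma A.1 and (1),
$$1-\alpha\le Q^n(1-\psi_n)\le e^{nk}P^n(1-\psi_n)+o(1).$$
So the limsup of the exponent of any level-$\alpha$ tests, including ours, is at most $k$.

**(e)** The level follows from Markov's inequality, and the first inequality from Corollary A.4. For the second, let $K(R)\le r$. Choose a mimic $Q$ with $\mathrm{KL}(R\|Q)<r'$. Lemma A.1 and (1) give $R^n\psi_n\to0$. Applying (1) to $R$, $P$ and $1-\psi_n$ bounds the exponent by $\mathrm{KL}(R\|P)$. ∎

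## B Sensitivity Models and Continuous Covariates

### B.1 Proof of Theorem 3.4

*Functionals.* Validity follows from the coverage of $C_n$. Let $N_\gamma=\{f\in F:\Gamma(f)>\gamma\}$. If $\gamma>\Gamma^\sharp(P)$, then either $N_\gamma$ is empty or $S_n(N_\gamma)\to\infty$ by Theorem 3.3. In both cases $U_n\le\gamma$ eventually.

If $\gamma<\Gamma^\sharp(P)$, then $P\in\mathcal M(N_\gamma)$, because $\mathcal M(N)$ grows with $N$. The test $\mathbf 1\{U'\le\gamma\}$ has level $\alpha$ for $N_\gamma$, so $P^n\{U'\le\gamma\}\le\alpha$. Let $\gamma\uparrow\Gamma^\sharp(P)$.

*Averages.* Ville's inequality contributes error at most $\alpha/2$. Hoeffding's inequality for the true $f$ contributes at most $\sum_n\alpha/(4n^2)<\alpha/2$. This proves validity.

Let $\gamma>\Gamma^\sharp(P)$, and let $A_n$ be the event that the supremum in $U_n$ is at least $\gamma$. Suppose that $P^n(A_n)$ is not exponentially small. Apply Lemma A.3 with $I=r=0$ and $\mathcal A=\{\mu:\mu\ell\ge\gamma\}$. Lemma A.2 then gives $\mu\in\mathcal C$. So $\mu$ is a witness for $P$ with $\mu\ell\ge\gamma$, a contradiction. The Borel–Cantelli lemma gives $\limsup U_n\le\gamma$.

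Finally, take a witness with $\mathbb E\,\ell(X,W)>\gamma$, and repeat the proof of Lemma A.1 with $\psi=\mathbf 1\{U'\le\gamma\}$. With probability tending to one as $m\to\infty$, we have $m^{-1}\sum_i\ell(X_i,W_i)>\gamma$. On that event, the laws approximating $Q_m$ eventually have target above $\gamma$, so $Q_m^n\psi\le\alpha$. By (2), $P^n\psi\le\alpha$. Let $\gamma\uparrow\Gamma^\sharp(P)$. ∎

### B.2 Proof of Proposition 3.5

Almost surely, every sample point is a Lebesgue point of the true $f$, so the test remains valid. An empty trace gives $S_n(N)=\infty$. Lemmas A.2 and A.3 are unchanged, and the mimics they produce have covariate law absolutely continuous with respect to $P_X$. Only Lemma A.1 needs a new argument, because $Q_m$ has atoms.

For $\eta\in\{1,\frac12,\frac13,\dots\}$, partition $\mathcal W$ into finitely many Borel sets of diameter at most $\eta$, each inside the relative interior of a face. Draw $(X_i,W_i)_{i\le m}$ as before. Let $V_i$ be the part containing $W_i$, and let $O_i$ be the dyadic cube of side $2^{-l}$ containing $X_i$.

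Let $Q^{(i)}$ be the law of $(X,Z)$ under the witness, conditional on $X\in O_i$ and $W\in V_i$. These random laws are independent with mean $Q$. So (2) holds for $Q_m=m^{-1}\sum_iQ^{(i)}$, whose covariate law has a density.

Almost surely the $X_i$ are distinct. Also, almost surely, the density of the measure $\nu(X\in\cdot\,,W\in V_i)$ is positive at $X_i$ and has a Lebesgue point there. Hence, as $l\to\infty$, the cubes $O_i$ become disjoint, and the total variation distance between $Q^{(i)}_X$ and the uniform law on $O_i$ tends to zero.

By realisability, choose $f\in N$ with Lebesgue points at all $X_i$ and $|f(X_i)-W_i|\le\eta$. Then
$$Q^{(i)}\{|f(X)-W_i|>2\eta\}\to0\quad\text{as }l\to\infty.$$
The regression function of $Q^{(i)}$ lies in the closed convex hull of $V_i$. It is therefore within $\eta$ of $W_i$ and in the smallest face containing $W_i$.

Fix $t>0$. For small $\eta$, property (P) moves this regression function to $f(x)$ at cost $t$ wherever $|f(x)-W_i|\le2\eta$. Elsewhere, replace the conditional law by one with mean $f(x)$. The result is a null law with a covariate density. Thus, almost surely,
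$$\limsup_{\eta\to0}\ \limsup_{l\to\infty}\ Q_m^n\psi\le c,$$
where $c$ is the supremum of $R^n\psi$ over such null laws. Apply the reverse Fatou lemma twice, use (2), and let $m\to\infty$. ∎

## C Spikes and Cubes

Take a witness for a class $G$ of corrections, and put $V=D(X,W)$. Then $W_1=\pi(X)$, the law of $(X,V)$ is realisable in $G$, and $\mathbb E[V\mid X]=\Delta(X)$.

Let $\Sigma(x)$ be the support of $V$ given $X=x$. Given the covariates, independent copies of $V$ have a product law. A closed set of full measure contains the support of that law. Hence, for every $k$ and almost every $\mathbf x$,
$$\Sigma(x_1)\times\dots\times\Sigma(x_k)\subset G|_{\mathbf x}.\tag{4}$$

For lower bounds, fix distinct points $x_1,\dots,x_s$. Let $P_v$ be the trial law with $X$ uniform on these points and with $Y$, given $X=x_i$ and $T$, Bernoulli with mean
$$\tfrac12+(T-\tfrac12)(\hat\omega(x_i)+v_i).$$
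Its correction is $v$, it is affine in $v$, and $\mathrm{TV}(P_v,P_{v'})=\frac1{2s}\sum_i|v_i-v'_i|$.

### C.1 Proof of Proposition 4.2

Suppose the law is a mimic. If $G$ is convex, its traces are closed and convex. Taking conditional expectations in (4) shows that $(\Delta(x_i))_i\in G|_{\mathbf x}$.

Suppose instead that $\varepsilon$-cubes have bounded size. By (4), the set where $\Sigma(x)$ has diameter at least $\varepsilon$ is null. This holds for each $\varepsilon$, so $V=\Delta(X)$. In both cases $\Delta$ is interpolable.

Conversely, let $\Delta$ be interpolable and let $f$ be the true regression function. For almost every $\mathbf x$, there are $g_l\in G$ with $g_l(x_i)\to\Delta(x_i)$. At $x_i$, mix $f(x_i)$ with the point of $\mathcal W$ that has propensity $\pi(x_i)$ and CATE $1$ or $-1$, so that the correction becomes $g_l(x_i)$. The mixing weights tend to zero. Elsewhere, use arm means $(1\pm(\hat\omega+g_l))/2$.

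These regression functions belong to the hypothesis and converge to $f$ on $\mathbf x$. So $W=f(X)$ gives a witness. ∎

### C.2 Proof of Theorem 4.3

**(a)** Fix $\varepsilon>0$. Say that $x$ is *free* over $\mathbf x$ if $F|_{(x,\mathbf x)}$ contains a vector that agrees with $\Delta$ on $\mathbf x$ and differs from it by at least $\varepsilon$ at $x$. Let $A$ be the set of $x$ that are free over $P_X^k$-almost every $\mathbf x$, for every $k$.

Suppose $P_X(A)>0$. By Fubini's theorem, in almost every tuple from $A^s$ each point is free over the others. Such a tuple is an $\varepsilon$-spike set with $v^0=(\Delta(x_i))_i$. Since $s$ is arbitrary, this contradicts the assumption. So $P_X(A)=0$.

For $x\notin A$, the correction $\Delta$ is not interpolable by
$$G_x=\{g\in F:|g(x)-\Delta(x)|>\varepsilon\}.$$
Every $\varepsilon'$-cube is an $\varepsilon'$-spike set, so Proposition 4.2 applies to $G_x$ and gives $P\notin\mathcal M(G_x)$. By Theorem 3.3, almost surely $G_x$ misses $C_n$ for all large $n$. Let $\varepsilon\to0$ along a sequence.

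**(b)** Take an $\varepsilon$-spike set of size $s$. Choose $g_0,\dots,g_s\in F$ within $\eta$ of $v^0,\dots,v^s$ on it. Then $\mathrm{TV}(P_{g_0},P_{g_i})\le\eta+1/s$.

Under $P_{g_0}$, the band at $x_i$ therefore contains both $g_0(x_i)$ and $g_i(x_i)$ with probability at least $1-2\alpha-n(\eta+1/s)$. These values differ by at least $\varepsilon-2\eta$. Average over $i$, and let $\eta\to0$ and $s\to\infty$. ∎

### C.3 Proof of Theorem 4.4

**(a)** By Theorem 3.4, it suffices to show that $\mathbb EV^2\le r^*(F)^2$ for every witness. Let $u(x)$ and $v(x)$ be the minimum and maximum of $\Sigma(x)$. We have $(V-u(X))(v(X)-V)\ge0$ and $\mathbb E[V\mid X]=0$. Therefore
$$\mathbb E[V^2\mid X]\le-u(X)v(X).$$
If $\mathbb EV^2>r^2>0$, then $uv<-r^2$ on a set of positive measure. By (4), $F$ has $r$-straddling cubes of every size, so $r\le r^*(F)$.

**(b)** Fix $r\in(\varepsilon,r^*(F))$, and take an $r$-straddling cube of size $s$. Draw $V_i\in\{u_i,v_i\}$ independently with mean zero. Then $\mathbb EV_i^2=-u_iv_i\ge r^2$. The $V_i$ are bounded, so $s^{-1}\sum_iV_i^2>\varepsilon^2$ with probability tending to one as $s\to\infty$.

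On that event, $P_V$ is a total variation limit of laws whose correction lies in $F$ and has mean square above $\varepsilon^2$. Hence $P_V^n\{U'\le\varepsilon^2\}\le\alpha$.

As in (2), $\mathbb E\,P_V^n$ is within total variation $n^2/s$ of $P_0^n$. Therefore $P_0^n\{U'\le\varepsilon^2\}\le\alpha+o(1)$ as $s\to\infty$. ∎
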